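\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\KK{\mathbb{K}}
\def\DD{\mathbb{D}}
\def\JJ{\mathcal{J}}
\def\dd{{\rm d}}
\def\Id{{\rm Id}}
\def\qed{\hfill$\square$}
\begin{document}

\title{On One-Step MLE-Process for a Hidden Ornstein--Uhlenbeck Process
with Arbitrary Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear functional of an $n$-dimensional Ornstein--Uhlenbeck process is
observed in white Gaussian noise. The drift matrix may have stable, purely
imaginary and explosive eigenvalues. We construct a One-step MLE-process for
all $2n$ parameters of the innovation model. It stores a fixed number of
statistics and uses no horizon, no bounds on the parameter and no knowledge of
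the regime. Its error, normalized by the observed information, equals the
normalized score up to $t^{-1/2}(\ln t)^\kappa$, uniformly across the boundary
of stability. For $n=1$ we obtain the limit laws for drift coefficients of any
sign, and a sequential version which is uniformly asymptotically normal and
asymptotically minimax.
\end{abstract}

\section{Introduction}

Let the observed real process $X$ and the hidden $\RR^n$-valued process $Y$
satisfy
\begin{align}
\dd X_t&=a^\top Y_t\,\dd t+\sigma\,\dd W_t,\qquad X_0=0,\label{1}\\
\dd Y_t&=-FY_t\,\dd t+B\,\dd V_t,\label{2}
\end{align}
where the standard Wiener processes $W,V$ and the Gaussian vector $Y_0$ are
independent. The quadratic variation of $X$ gives $\sigma^2$, so we put
$\sigma=1$. We suppose that $(F,B)$ is controllable and $(a^\top,F)$ is
observable. The eigenvalues of $F$ may lie anywhere.

The Riccati equation $F\Gamma+\Gamma F^\top+\Gamma aa^\top\Gamma=BB^\top$ has a
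unique positive definite solution. Put
$$
p(z)=\det(z\,\Id+F),\qquad q(z)=\det(z\,\Id+F+\Gamma aa^\top).
$$
The polynomial $q$ is {\it stable}: its roots have negative real parts. If
$Y_0\sim{\cal N}(0,\Gamma)$, the Kalman--Bucy equations \cite{LS} are
$$
\dd m_t=-Fm_t\,\dd t+\Gamma a\,\dd\bar W_t,\quad m_0=0,\qquad
\dd X_t=a^\top m_t\,\dd t+\dd\bar W_t,
$$
with the innovation Wiener process $\bar W$. The transfer function from
$\bar W$ to $X$ is $1+a^\top(z\,\Id+F)^{-1}\Gamma a=q/p$. Hence the law of $X$
depends only on $\theta=(p,q)$, which we identify with the vector of the $2n$
lower coefficients. The parameter set is
$$
\Theta=\{(p,q):\ p,q\text{ real, monic of degree }n\text{ and coprime},\
q\text{ stable}\}.
$$
Coprimality cannot be dropped, since a common factor cancels in $q/p$. For
$n=1$, $F=f$, $B=b$ we have $p=z+f$ and $q=z+r$ with $r=\sqrt{f^2+a^2b^2}$, so
$\theta\in\Theta$ for every real $f$.

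For $n=1$ and $f>0$ the maximum likelihood estimator (MLE) was studied in
\cite{KS91,Kut04}. It requires a filter for each parameter value. Kutoyants
\cite[Theorem 1]{Kut19} avoided this by a One-step MLE-process, built on a
moment estimator from a learning interval $[0,T^\delta]$, $1/2<\delta<1$. He
proved its consistency and asymptotic normality, with the variance of the MLE,
for $f$ in a known interval $(\alpha,\beta)$, $\alpha>0$. Shorter learning
intervals are possible with more steps \cite{Kut17}. Two-dimensional parameters
and adaptive filtering are treated in \cite{Kut23}. Non-recurrent estimators
for multidimensional and for coupled systems are studied in \cite{Kur23,GG26},
and recursive maximum likelihood in \cite{GP09,SP19}. All these works assume
stability or ergodicity. The non-ergodic results known to us concern mainly
completely observed systems \cite{LW83,LL12,FTM17,SR18} or non-recurrent
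estimators for ARMA series with unit roots \cite{LL98}.

The aim of this paper is to remove ergodicity from the theorem of
\cite{Kut19}. We construct an estimator-process $\theta^\star_t$ of recurrent
structure such that
$$
J_t^{1/2}(\theta_t^\star-\theta)=J_t^{-1/2}\Delta_t
+O\big(t^{-1/2}(\ln t)^\kappa\big),
$$
where $\Delta_t$ is the score and $J_t$ is the observed information
(Theorem \ref{T1}).
\begin{itemize}
\item The result holds for every $n$ and on the whole of $\Theta$. It is
uniform on compacts, including those on which roots of $p$ merge or cross the
imaginary axis.
\item The estimator uses no horizon and no bounds on $\theta$. The expansion
holds for all $t\ge T$ at once, outside an event of probability $O(T^{-N})$ for
any $N$.
\item The remainder is of order $t^{-1/2}$ up to logarithms. In \cite{Kut19}
linearization costs $T^{1/2-\delta}$ and the learning interval costs
$T^{(\delta-1)/2}$, and one of these is at least $T^{-1/6}$.
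\end{itemize}
We know of no earlier efficient recurrent estimator for \eqref{1}--\eqref{2}
outside the stable case, even for $n=1$.

The estimator has to differ from that of \cite{Kut19}. Without stability the
sample moments of the increments of $X$ diverge, and the error of a
linearization in $p$ is multiplied by a signal which may grow exponentially. We
therefore estimate only $q$ at the preliminary stage and linearize the filter
only in $q$.

Several ideas are borrowed. The one-step correction is due to Fisher and Le
Cam, and its process form to \cite{Kut17}. Filtering by an estimate of $q$ is
usual in recursive identification, and Lai and Ying \cite{LY91} combined it
with an auxiliary consistent estimator. The link between the pair $(p,q)$ and
the autoregression with polynomial $pq$ appears in \cite{BP70}.
Anti-concentration was used for explosive systems in \cite{LW83,FTM17,SR18},
and the block argument of Lemma \ref{L2} is of the type used in \cite{SMT18}.
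Stopping at a given level of information is classical \cite{LS,LSi83,SS97}.

\section{Auxiliary results}

For a polynomial $w$, $|w|$ is the Euclidean norm of its coefficients. The
norm of $L^2[0,s]$ is $\|\cdot\|_s$. If $(d_1,d_2)$ ranges over a compact set of
coprime pairs of fixed degrees, then
\begin{equation}\label{syl}
|w_1|+|w_2|\le C|w_1d_2+w_2d_1|\qquad\text{for }\deg w_i<\deg d_i,
\end{equation}
because the Sylvester matrix is invertible.

Let $R$ be a rational function with $R(\infty)=0$ and inverse Laplace transform
$\check R$. For a continuous $U$ with $U_0=0$ and a locally square integrable
$\varphi$ put
$$
(R\cdot U)_s=\int_0^s\check R(s-x)\,\dd U_x,\qquad
(R*\varphi)_s=\int_0^s\check R(s-x)\varphi_x\,\dd x ,
$$
the first integral being defined by parts. If $R(\infty)$ is finite, put
$R[U]_s=R(\infty)U_s+\int_0^s((R-R(\infty))\cdot U)_x\,\dd x$. Composition of
these filters corresponds to multiplication of rational functions. Let
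$\|R\|_*=\int_0^\infty(|\check R|+|\check R'|)\,\dd x$. By Young's inequality
\begin{equation}\label{young}
\|R*\varphi\|_s\le\|R\|_*\|\varphi\|_s,\qquad
\|R_1R_2\|_*\le2\|R_1\|_*\|R_2\|_* .
\end{equation}

For $\theta\in\Theta$ let $\Pb_\theta$ be the law of $X=(q/p)[\bar W]$, where
$\bar W$ is a Wiener process. As in \cite{Kut19}, this corresponds to
$Y_0\sim{\cal N}(0,\Gamma)$. We work under $\Pb_\theta$ unless stated
otherwise. Note that $\bar W=(p/q)[X]$. The log-likelihood at
$\theta'=(p',q')$ is
$$
\ell_t(\theta')=\int_0^tM_s(\theta')\,\dd X_s-\frac12\|M(\theta')\|_t^2,\qquad
M(\theta')=(1-p'/q')\cdot X .
$$
Increments of $\theta$ are written $h=(u,v)$, with $\deg u,\deg v<n$. Define the
$\RR^{2n}$-valued process $\psi$, the score and the observed information by
$$
h^\top\psi=\frac{pv-uq}{pq}\cdot\bar W,\qquad
\Delta_t=\int_0^t\psi_s\,\dd\bar W_s,\qquad J_t=\int_0^t\psi_s\psi_s^\top\dd s,
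$$
and put $|h|_t^2=h^\top J_th$. The process $\psi$ is the gradient of $M$, since
\begin{equation}\label{diff}
M(\theta+h)-M(\theta)=\frac{pv-uq}{p(q+v)}\cdot\bar W
=h^\top\psi-\frac{v}{q+v}*h^\top\psi .
\end{equation}

{\bf Conventions.} Fix a compact $\KK\subset\Theta$ and $N\ge1$. In the proofs
$T$ is a large integer and $L=\ln T$. {\it With high probability} (w.h.p.) means
with probability at least $1-CT^{-N}$ for all $\theta\in\KK$. The constants
$c,C>0$ may depend on $\KK$ and $N$. We write $x\lesssim y$ if
$x\le CL^\kappa y$, where $\kappa$ depends only on $n$. Since $N$ is arbitrary,
a bound valid w.h.p.\ for $t\in[T,T+1]$ extends by summation to all $t\ge T$,
with $T,L$ replaced by $t,\ln t$ in the bound.

W.h.p.\ the oscillation of $\bar W$ on each unit interval in $[0,T+1]$ is at
most $C\sqrt L$. Integrating by parts on these intervals we get, for all $R$ at
once,
\begin{equation}\label{sup}
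\sup_{s\le T+1}|(R\cdot\bar W)_s|\le C\sqrt L\,\|R\|_*,\qquad\text{and so}\quad
|(0,v)|_{T+1}\le C\sqrt{LT}\,|v| .
\end{equation}

\begin{lemma}\label{L1}
Let $d$ range over a bounded set of monic polynomials of degree $m$. Let $\eta$
have the components $(z^j/d)\cdot\bar W$, $0\le j<m$, and put
$K_s=\int_0^s\eta_x\eta_x^\top\dd x$, $G_s=\Ex\,\eta_s\eta_s^\top$. Then
$G_s\le G_{s+1}\le CG_s$ for $s\ge1$, and for each $d$, w.h.p.,
$$
T^{-C}G_s\le K_s\le T^CG_s\qquad\text{for all integers }2\le s\le T+1 .
$$
\end{lemma}
{\bf Proof.} We have $\dd\eta=A\eta\,\dd s+{\bf e}\,\dd\bar W$, where $A$ is the
companion matrix of $d$ and ${\bf e}$ is the last unit vector. Thus
$G_s=\int_0^se^{Ax}{\bf e}{\bf e}^\top e^{A^\top x}\dd x$. Controllability and
compactness give $c\,\Id\le G_1\le G_2\le C\,\Id$. Therefore
$$
G_{s+1}-G_s=e^{A(s-1)}(G_2-G_1)e^{A^\top(s-1)}\le C(G_s-G_{s-1})\le CG_s .
$$
The upper bound on $K_s$ follows from $\Ex\,{\rm tr}(G_s^{-1}K_s)\le ms$ and
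Markov's inequality.

The Gaussian variable
$\zeta={\bf e}^\top G_1^{-1}\eta_1/{\bf e}^\top G_1^{-1}{\bf e}$ has variance at
least $c$ and is independent of $\eta_1-\zeta{\bf e}$. Hence
$\eta_{1+x}=\zeta e^{Ax}{\bf e}+\eta'_x$ for $x\ge0$, with $\eta'$ independent
of $\zeta$. Given $\eta'$, $\det(K_s-K_1)$ is a polynomial in $\zeta$ of degree
$2m$ with leading coefficient $\det G_{s-1}$. With probability at least
$1-CT^{-N-1}$ all its complex roots are at distance at least $T^{-N-1}$ from
$\zeta$. Then $\det K_s\ge cT^{-2m(N+1)}\det G_s$. So the eigenvalues of
$G_s^{-1}K_s$ are at most $T^C$ and their product is at least $T^{-C}$. This
gives the lower bound. \qed

By \eqref{syl}, $\psi$ is the image of $\eta$ for $d=pq$ under a bounded matrix
with bounded inverse. Hence, with ${\cal G}=\Ex\,\psi_T\psi_T^\top$, w.h.p.
\begin{equation}\label{sand}
T^{-C}{\cal G}\le J_T\le J_{T+1}\le T^C{\cal G}.
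\end{equation}

\begin{lemma}\label{L2}
{\rm(i)} W.h.p., for all $t\in[T,T+1]$ and $1\le s\le t$,
$$
J_t\ge cT\,\Id,\qquad J_s\le CL\,\frac sT\,J_t,\qquad
|J_t^{-1/2}\Delta_t|\le C\sqrt L .
$$
{\rm(ii)} Fix $C_0$ and a non-random $y=y_T>0$. Take at most $T^{C_0}$ adapted
processes $\varphi(h)$, each a polynomial in $h$ of degree at most $2$ with
locally square integrable coefficients. W.h.p., for all of them and all
$t\in[T,T+1]$,
$$
\sup_{|h|_t\le1}\|\varphi(h)\|_t\le y\quad\text{implies}\quad
\sup_{|h|_t\le1}\Big|\int_0^t\varphi_s(h)\,\dd\bar W_s\Big|\le Cy\sqrt L .
$$
\end{lemma}
{\bf Proof.} Take a fine lattice in a large ball of the norm defined by
${\cal G}$. This gives a non-random set ${\cal S}$ of at most $T^C$ points such
that, on the event \eqref{sand}, its points with $|h|_t\le1$ form a $1/T$-net of
the unit ball of $|\cdot|_t$. On a Euclidean unit ball, the Lipschitz constant
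of a polynomial $P$ of degree at most $2$ is at most $C\sup|P|$. Hence, for all
such $P$,
\begin{equation}\label{net}
\sup_{|h|_t\le1}|P(h)|\le2\max\{|P(h)|:\ h\in{\cal S},\ |h|_t\le1\}.
\end{equation}
A continuous local martingale started at $0$ reaches $\pm x$ before its bracket
exceeds $y^2$ with probability at most $2e^{-x^2/2y^2}$. Take $x=Cy\sqrt L$, sum
over $h\in{\cal S}$ and over the processes, and use \eqref{net}. This proves
(ii). The choice $\varphi=h^\top\psi$, $y=1$ gives the last bound in (i).

Let $s\le T/(C_1L)$ be an integer, $l=\lfloor T/s\rfloor$, $h\neq0$ and
$\mu=h^\top(\Ex J_s)h$. Given the past up to time $js$, the process
$h^\top\psi$ on $[js,(j+1)s]$ is Gaussian, and the eigenvalues $\lambda_i$ of
its covariance operator have sum $\mu$. Whatever its mean is, the conditional
expectation of $\exp\{-\mu^{-1}\int_{js}^{(j+1)s}(h^\top\psi)^2\}$ is at most
$\prod_i(1+2\lambda_i/\mu)^{-1/2}\le3^{-1/2}$. Thus
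$$
\Pb_\theta\big(|h|_T^2\le l\mu/4\big)\le e^{l/4}3^{-l/2}\le e^{-l/4}.
$$
For large $C_1$ we can sum over $s$ and $h\in{\cal S}$, and \eqref{net} gives
$l\,\Ex J_s\le8J_t$ w.h.p. The case $s=1$ is the first bound in (i).

The variable $\xi={\rm tr}((\Ex J_s)^{-1}J_s)/(2n)$ is a convex combination of
$\chi^2_1$ variables, so $\Ex e^{\xi/4}\le\sqrt2$. Hence w.h.p.\
$J_s\le CL\,\Ex J_s$ for all these $s$, and the second bound follows for them.
Other values of $s$ are rounded up. If $\lceil s\rceil>T/(C_1L)$, the inequality
$J_s\le J_t$ is enough. \qed

\section{Preliminary estimator}

Put $q_\circ=(z+1)^n$ and $\omega=q_\circ^4$. On polynomials of degree less than
$4n$ define the quadratic forms
$$
S_s(w)=\frac1s\Big\|\frac w\omega\cdot X\Big\|_s^2,\qquad
\Phi(w)=\frac1{2\pi}\int_\RR\frac{|w(i\lambda)|^2}{(1+\lambda^2)^{4n}}\,
\dd\lambda .
$$
The form $S_s$ is given by the Gram matrix of $4n$ fixed filters of $X$. It may
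diverge, but it converges on multiples of the true $p$. This suggests the
distance
$$
\DD_s(p',q')=\max\big\{|S_s(p'w)-\Phi(q'w)|:\ \deg w<3n,\ |w|\le1\big\}.
$$
Let $t_k=2^k$, $k\ge0$. Let $\Theta_k$ be the compact set of pairs of real monic
polynomials of degree $n$ whose roots have modulus at most $t_k$, the roots of
the second having real parts at most $-1/t_k$. The preliminary estimator
$\bar q_k$ is the second component of the lexicographically first minimizer of
$\DD_{t_k}$ on $\Theta_k$.

\begin{proposition}\label{P1}
W.h.p., $|\bar q_k-q|\le C\sqrt{L/t_k}$ for all $k$ with $L^2\le t_k\le T+1$.
\end{proposition}
{\bf Proof.} Write $s=t_k$ and $\nu=\sqrt{L/s}$, so $T^{-1}\le\nu\le L^{-1/2}$.
Let $(p',q')$ be the minimizer. Its coefficients are at most $T^C$. For a real
polynomial $w$ define the polynomial $[w]$ by $[w](\lambda^2)=|w(i\lambda)|^2$.
The map $w\mapsto[w]$ is multiplicative, keeps the degree, takes monic
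polynomials to monic ones and a root $z$ to $-z^2$. Also
$|w|^2\le C\int_0^1|w(i\lambda)|^2\dd\lambda\le C|[w]|$.

{\it Step 1: the distance is small.} The process
$(pw/\omega)\cdot X=(qw/\omega)\cdot\bar W$ is centered Gaussian. Its covariance
operator on $L^2[0,s]$ has norm at most $C$ and trace $s\Phi(qw)+O(1)$. For
independent standard normal $\xi_i$ and $\lambda_i\ge0$, Lemma 1 of \cite{LM00}
gives
$$
\Pb\Big(\big|\textstyle\sum\lambda_i(\xi_i^2-1)\big|
>2(x\sum\lambda_i^2)^{1/2}+2x\max\lambda_i\Big)\le2e^{-x}.
$$
Apply this with $x=CL$ to finitely many $w$ which determine a quadratic form.
Since $\theta\in\Theta_k$ for large $T$, w.h.p.\
$\DD_s(p',q')\le\DD_s(p,q)\le C\nu$.

{\it Step 2: elimination of $S_s$.} For $0\le j<2n$ the number $S_s(z^jpp')$ is
within $C\nu|p'|^2$ of $\Phi(z^jp'q)$ and within $C\nu$ of $\Phi(z^jpq')$. So
$P=[p][q']-[p'][q]$, which has degree less than $2n$, satisfies
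$$
\Big|\int_\RR\frac{\lambda^{2j}P(\lambda^2)}{(1+\lambda^2)^{4n}}\,\dd\lambda\Big|
\le C\nu|p'|^2,\qquad0\le j<2n .
$$
The Gram matrix of the functions $\lambda^{2j}$ is nonsingular. Hence
$|P|\le C\nu|p'|^2$.

{\it Step 3: explosive roots.} By compactness we may suppose that $\KK$ is a
small ball. On it $p=p_+p_-$ with real monic factors continuous in $\theta$,
where at the center $p_+$ collects the roots with positive real part. At the
center no root of $p_-$ is equal or opposite to a root of $q$. So on a small
ball $[p_-]$ and $[q]$ are coprime and, for some $c_0>0$, the real parts of the
roots are at least $3c_0$ for $p_+$ and at most $c_0/2$ for $p_-$.

Divide: $p'=p_+p'_-+\rho$ with $\deg\rho<\deg p_+$. We claim that
\begin{equation}\label{rho}
|\rho|\le T^Ce^{-c_0s}.
\end{equation}
We may suppose $p_+\ne1$. Write
$$
R=\frac{p'q}{p\,\omega}=\frac{w_+}{p_+}+\frac{w_-}{p_-\omega},\qquad
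|w_\pm|\le T^C .
$$
We have $\|R\cdot\bar W\|_s^2=sS_s(p')\le s(\Phi(q')+C\nu)\le T^C$. Lemma
\ref{L1} with $d=p\,\omega$ then gives $\|\check R\|_s\le T^C$. The kernel of
the second fraction is at most $T^Ce^{c_0s}$ on $[0,s]$. The kernel of the first
is $w_+^\top e^{A_+x}{\bf e}$, where $A_+$ is the companion matrix of $p_+$. Its
norm in $L^2[s-1,s]$ is at least
$c\,|e^{A_+^\top(s-1)}w_+|\ge c\,e^{2c_0s}|w_+|$. Hence
$|w_+|\le T^Ce^{-c_0s}$. Finally $\rho q\equiv w_+p_-\omega$ modulo $p_+$, so
$|\rho|\le C|w_+|$ by \eqref{syl}. This proves \eqref{rho}.

{\it Step 4: conclusion.} Since $s\ge L^2$, \eqref{rho} gives
$$
P=[p_+]\big([p_-][q']-[p'_-][q]\big)+O(T^{-1}),\qquad|p'|^2\le C|[p'_-]| .
$$
Put $y=|[p'_-]-[p_-]|+|[q']-[q]|$. Multiplication by $[p_+]$ is bounded below.
So Step 2 and \eqref{syl} for the pair $[p_-],[q]$ give $y\le C\nu(1+y)$. As
$\nu\to0$, we get $y\le C\nu$. In particular $q'$ is bounded. Now
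$$
([q']-[q])(-z^2)=(q'-q)(z)\,q'(-z)+(q'-q)(-z)\,q(z).
$$
The roots of $q'(-z)$ lie in the right half-plane, and those of $q$ have real
parts at most $-c$. Thus \eqref{syl} applies and gives $|q'-q|\le C\nu$. \qed

\section{One-step MLE-process. Case $\theta=(p,q)$}

With $U(p')=(p'/q_\circ)[X]$ the exact filter is
$$
M(\theta')=(1-p'/q_\circ)\cdot X+(1-q_\circ/q')\cdot U(p').
$$
We replace $q_\circ/q'$ by its tangent at $q'=\bar q_k$ and start the second
filter at time $t_k$. Put
$$
R_k(q')=\frac{q_\circ(2\bar q_k-q')}{\bar q_k^2},\qquad
U^k_s(p')=U_s(p')-U_{s\wedge t_k}(p').
$$
On the window ${\cal I}_k=(t_{k+1},t_{k+2}]$, $k\ge0$, define
\begin{equation}\label{Mhat}
\hat M(\theta')=(1-p'/q_\circ)\cdot X+(1-R_k(q'))\cdot U^k(p'),
\end{equation}
and put $\hat M=0$ on ${\cal I}_{-1}=[0,2]$. The process $\hat M$ is adapted,
affine in $p'$ and affine in $q'$. Therefore the solution of
\begin{equation}\label{Lam}
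\dd\Lambda_t(\theta')=\hat M_t(\theta')\,\dd X_t
-\tfrac12\hat M_t(\theta')^2\dd t,\qquad\Lambda_0=0,
\end{equation}
is a polynomial in $\theta'\in\RR^{2n}$ of degree at most $4$, quadratic in
$p'$.

For $t_k\le t<t_{k+1}$ let $\bar p_t$ maximize $\Lambda_t(\cdot,\bar q_k)$,
which amounts to a linear system, and put $\bar\theta_t=(\bar p_t,\bar q_k)$.
The One-step MLE-process is
\begin{equation}\label{est}
\theta_t^\star=\bar\theta_t+(J_t^\star)^{-1}\nabla\Lambda_t(\bar\theta_t),\qquad
J_t^\star=-\nabla^2\Lambda_t(\bar\theta_t).
\end{equation}
If there is no unique maximizer, or $J^\star_t$ is not positive definite, or
$|\theta^\star_t|>t$, we use the default values $\theta_t^\star=0$,
$J^\star_t=\Id$.

The construction is recurrent. The second term of \eqref{Mhat} is a linear
combination of the states of $n+1$ linear systems of order $2n$, with
characteristic polynomial $\bar q_k^2$ and inputs $(z^j/q_\circ)[X]$,
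$0\le j\le n$. These systems run from $t_k$ to $t_{k+2}$, so at most two values
of $k$ are active at a time. Equation \eqref{Lam} is solved coefficientwise. The
number of stored real variables, including those for $S_t$, depends only on $n$.

\begin{theorem}\label{T1}
There is $\kappa=\kappa(n)$ with the following property. For every compact
$\KK\subset\Theta$ and every $N$ there is $C$ such that, for all $\theta\in\KK$
and $T\ge2$, with $\Pb_\theta$-probability at least $1-CT^{-N}$ we have for all
$t\ge T$
\begin{align*}
\big|J_t^{1/2}(\theta_t^\star-\theta)-J_t^{-1/2}\Delta_t\big|
+\big\|J_t^{-1/2}J_t^\star J_t^{-1/2}-\Id\big\|
&\le C\,\frac{(\ln t)^\kappa}{\sqrt t},\\
|\theta_t^\star-\theta|&\le C\sqrt{\frac{\ln t}{t}} .
\end{align*}
In particular $\theta^\star_t\to\theta$ almost surely.

The same bounds, for the same functionals $\Delta_t,J_t$ of $X$, hold if $Y_0$
has any fixed Gaussian law, possibly degenerate. They are then uniform on
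compact sets of controllable and observable systems \eqref{1}--\eqref{2} with
$\theta\in\Theta$.
\end{theorem}
{\bf Proof.} Let $t\in[T,T+1]$. We work on the events of \eqref{sup}, Lemma
\ref{L2} and Proposition \ref{P1}. Let $h=(u,v)$ satisfy $|h|_t\le1$, and put
$\zeta=(u/p)\cdot\bar W=(v/q)\cdot\bar W-h^\top\psi$. By Lemma \ref{L2} and
\eqref{sup},
\begin{equation}\label{zeta}
|h|\le CT^{-1/2},\qquad\|h^\top\psi\|_s+\|\zeta\|_s\lesssim(s/T)^{1/2},\quad
1\le s\le t .
\end{equation}
From $X=(q/p)[\bar W]$ we get
\begin{equation}\label{dU}
\dd U(p+u)=\dd\bar W+(\alpha+\beta)\,\dd s,
\end{equation}
where $\alpha=(q/q_\circ-1)\cdot\bar W$ and $\beta=\zeta+(q/q_\circ-1)*\zeta$.
Here $|\alpha_s|\lesssim1$ and $\|\beta\|_s\lesssim(s/T)^{1/2}$.

{\it Step 1: the error of the filter.} Put
$$
g(h)=M(\theta)+h^\top\psi-\hat M(\theta+h),\qquad\tilde g(h)=g(h)-g(0).
$$
Let $\|\cdot\|_{(k)}$ be the norm of $L^2({\cal I}_k\cap[0,t])$, and
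$t_{-1}=1/2$. We show that for all $k\ge-1$
\begin{equation}\label{g}
\|g(0)\|_{(k)}\lesssim t_k^{-1/2},\qquad\|\tilde g(h)\|_{(k)}\lesssim T^{-1/2}.
\end{equation}

Suppose first that $L^2\le t_k\le t$, and put $\varepsilon=q/\bar q_k-1$. By
Proposition \ref{P1}, $\bar q_k$ lies in a compact set of stable polynomials and
$\|\varepsilon\|_*\le C\sqrt{L/t_k}$. We have the identity
$$
R_k(q+v)\,\frac{p+u}{q_\circ}\,\frac qp
=\Big(1-\varepsilon^2-\frac vq(1+\varepsilon)^2\Big)\Big(1+\frac up\Big).
$$
It shows that on ${\cal I}_k$
$$
g(h)=-\Big(\varepsilon^2+\frac vq(2\varepsilon+\varepsilon^2)\Big)\cdot\bar W
-\Big(\varepsilon^2+\frac vq(1+\varepsilon)^2\Big)*\zeta+\gamma,
$$
where $\gamma=(1-R_k(q+v))\cdot U_{\cdot\wedge t_k}(p+u)$ comes from the late
start of the filter. The possibly unstable denominator $p$ enters only through
$\zeta$, which is controlled by \eqref{zeta}.

The kernel in $\gamma$ and its derivative are at most $Ce^{-cx}$, and they are
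evaluated at $x\ge t_k\ge L^2$. Also $|U(p+u)|\le T^C$ on $[0,t]$, by
\eqref{dU}. Integration by parts gives $|\gamma|\le T^{-2}$ on ${\cal I}_k$. Now
\eqref{young}, \eqref{sup} and \eqref{zeta} yield
$$
\|g(0)\|_{(k)}\lesssim t_k^{-1}t_k^{1/2},\qquad
\|\tilde g(h)\|_{(k)}\lesssim T^{-1/2}t_k^{-1/2}t_k^{1/2}
+\big(t_k^{-1}+T^{-1/2}\big)(t_k/T)^{1/2},
$$
which gives \eqref{g}.

Suppose next that $1\le t_k<L^2$, so that ${\cal I}_k\subset[0,4L^2]$. By the
definition of $\Theta_k$, each root $z_j$ of $\bar q_k$ satisfies $|z_j|\le t_k$
and $\|1/(z-z_j)\|_*\le2t_k^2$. Using $z/(z-z_j)=1+z_j/(z-z_j)$ and
\eqref{young}, we get $\|w/\bar q_k^2\|_*\lesssim|w|$ for $\deg w<2n$. On
${\cal I}_k$, by \eqref{Mhat},
\begin{align*}
g(0)&=\alpha-(1-R_k(q))\cdot U^k(p),\\
\tilde g(h)&=h^\top\psi+\beta-(1-R_k(q+v))*(\beta{\bf1}_{(t_k,\infty)})
-\frac{q_\circ v}{\bar q_k^2}\cdot U^k(p).
\end{align*}
The bound \eqref{sup} also holds for $\bar W-\bar W_{\cdot\wedge t_k}$. So
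\eqref{zeta} and \eqref{dU} give $\|g(0)\|_{(k)}\lesssim1\lesssim t_k^{-1/2}$
and $\|\tilde g(h)\|_{(k)}\lesssim T^{-1/2}$.

On $[0,2]$ we have $g(0)=(q/p-1)\cdot\bar W$, which is at most $C\sqrt L$ there,
and $\tilde g(h)=h^\top\psi$. This completes the proof of \eqref{g}.

{\it Step 2: expansion of $\Lambda_t$.} Substitute
$\dd X=M(\theta)\,\dd s+\dd\bar W$ in \eqref{Lam}. With $\tilde g=\tilde g(h)$,
\begin{align*}
\Lambda_t(\theta+h)-\Lambda_t(\theta)&=h^\top\Delta_t-\tfrac12|h|_t^2+Q_t(h),\\
Q_t(h)&=-\int_0^t\tilde g\,\dd\bar W+\int_0^t\Big[h^\top\psi\,g(0)
+\big(h^\top\psi-g(0)-\tfrac12\tilde g\big)\tilde g\Big]\dd s .
\end{align*}
At most $CL$ windows meet $[0,t]$. Hence \eqref{g} gives
$\|\tilde g\|_t\lesssim T^{-1/2}$ and $\|g(0)\|_t\lesssim1$. Together with
\eqref{zeta} it gives
$$
\int_0^t|h^\top\psi\,g(0)|\,\dd s\lesssim\sum_k(t_k/T)^{1/2}t_k^{-1/2}
\lesssim T^{-1/2}.
$$
The stochastic integral is bounded by Lemma \ref{L2}(ii). Thus w.h.p.\
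$|Q_t(h)|\lesssim T^{-1/2}$ whenever $|h|_t\le1$.

{\it Step 3: the Newton step.} Use the coordinates
$x=J_t^{1/2}(\theta'-\theta)$ and put $\delta=J_t^{-1/2}\Delta_t$. Up to a
constant, $\Lambda_t$ equals $x^\top\delta-|x|^2/2+Q(x)$, where $Q$ has degree
at most $4$ and $|Q|\lesssim T^{-1/2}$ on the unit ball. So the coefficients of
$Q$ are $\lesssim T^{-1/2}$, and so are $\nabla Q(x)$ and $\nabla^2Q(x)$ for
$|x|\lesssim1$.

The affine subspace $\{q'=\bar q_k\}$, where $t_k\le t<t_{k+1}$, contains the
point $x_0=J_t^{1/2}(0,\bar q_k-q)$. By \eqref{sup} and Proposition \ref{P1},
$|x_0|\lesssim1$. On this subspace $\Lambda_t$ is quadratic. At $x_0$ its
Hessian is $-\Id+o(1)$ and its gradient is $\lesssim1$. Hence it has a unique
maximizer $\bar x$, and $|\bar x|\lesssim1$. The Newton step commutes with
affine changes of coordinates, so
\begin{align*}
J_t^{-1/2}J_t^\star J_t^{-1/2}&=\Id-\nabla^2Q(\bar x),\\
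J_t^{1/2}(\theta_t^\star-\theta)&=\bar x+\big(\Id-\nabla^2Q(\bar x)\big)^{-1}
\big(\delta-\bar x+\nabla Q(\bar x)\big).
\end{align*}
These differ from $\Id$ and $\delta$ by $\lesssim T^{-1/2}$. Lemma \ref{L2}(i)
gives $|\theta_t^\star-\theta|\le C\sqrt{L/T}$, and the default values are not
used. Summation over $T$ proves the theorem under $\Pb_\theta$.

{\it Step 4: other initial laws.} Let $\Pb^y$ be the law of $X$ on $[0,\infty)$
given $Y_0=y$. By controllability there is a control $w$ on $[0,1]$, of
$L^2$-norm at most $C|y-y'|$, which steers $\dot x=-Fx+Bw$ from $y'-y$ to $0$.
Put $x=w=0$ after time $1$. If $Y_0=y$, then $(X,Y+x)$ solves
\eqref{1}--\eqref{2} with initial value $y'$ and noises $W-\int a^\top x\,\dd s$
and $V+\int w\,\dd s$. By the Cameron--Martin formula and the Cauchy--Schwarz
inequality, $\Pb^y({\cal A})^2\le e^{C|y-y'|^2}\Pb^{y'}({\cal A})$ for every
event ${\cal A}$. Integration over $|y'|\le1$ against ${\cal N}(0,\Gamma)$ gives
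$$
\Pb^y({\cal A})\le Ce^{C|y|^2}\Pb_\theta({\cal A})^{1/2},
$$
with $C$ independent of $N$. Since $|Y_0|^2\le CL$ w.h.p., it remains to apply
the part already proved with a larger $N$. \qed

The next statement shows that $\theta^\star_t$ almost maximizes the exact
likelihood.

\begin{proposition}\label{P2}
Let $\KK'\subset\Theta$ be a compact neighborhood of $\KK$. W.h.p., for all
$t\in[T,T+1]$ and $\theta+h\in\KK'$,
\begin{equation}\label{laq}
\big|\ell_t(\theta+h)-\ell_t(\theta)-h^\top\Delta_t+\tfrac12|h|_t^2\big|
\lesssim T^{-1/2}\big(|h|_t^2+|h|_t^3\big),
\end{equation}
and any MLE $\hat\theta_t$ over $\KK'$ satisfies
$$
\ell_t(\hat\theta_t)-\ell_t(\theta^\star_t)
+|\hat\theta_t-\theta_t^\star|_t^2\lesssim T^{-1/2}.
$$
The constants may depend on $\KK'$.
\end{proposition}
{\bf Proof.} Put $q'=q+v$, $\varphi=M(\theta+h)-M(\theta)$ and
${\cal M}^j_t(q')=\int_0^t((z^j/q')*\psi)\,\dd\bar W$. By \eqref{diff},
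$$
\ell_t(\theta+h)-\ell_t(\theta)
=h^\top\Delta_t-\sum_{j<n}v_j\,h^\top{\cal M}^j_t(q')-\tfrac12\|\varphi\|_t^2 .
$$
Cover the range of $q'$ by finitely many closed balls of stable polynomials.
Integration by parts shows that ${\cal M}_t^j$ is pathwise smooth in $q'$. By
the inequalities of Young and Doob, each derivative in $q'$ of
${\cal G}^{-1/2}{\cal M}_t^j$ satisfies $\Ex\sup_{t\le T+1}|\cdot|^2\le CT$. By
the Sobolev embedding, Markov's inequality and \eqref{sand}, w.h.p.\
$J_t^{-1/2}{\cal M}^j_t$ is $T^C$-Lipschitz on each ball. Lemma \ref{L2}(ii),
applied on a grid with polynomially many points, now gives
$\sup_{q'}|J_t^{-1/2}{\cal M}^j_t(q')|\le C\sqrt L$.

By \eqref{diff} and \eqref{young}, $|\,\|\varphi\|_t^2-|h|_t^2|\le C|v||h|_t^2$.
Since $|v|\le CT^{-1/2}|h|_t$, we obtain \eqref{laq}.

Further, $h^\top\psi=\varphi+(v/q)*\varphi$ and $|v|\le C$, so
$\|\varphi\|_t\ge c|h|_t$. Hence
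$\ell_t(\theta+h)-\ell_t(\theta)\le C\sqrt L|h|_t-c|h|_t^2$, and
$|\hat\theta_t-\theta|_t\le C\sqrt L$. By \eqref{laq} and Theorem \ref{T1}, the
nonnegative number $\ell_t(\hat\theta_t)-\ell_t(\theta_t^\star)$ differs from
$-\frac12|\hat\theta_t-\theta^\star_t|_t^2$ by $\lesssim T^{-1/2}$. \qed

\begin{corollary}\label{C1}
If $p$ has no roots on the imaginary axis, then
$$
(\theta_t^\star-\theta)^\top J_t^\star(\theta_t^\star-\theta)
\Longrightarrow\chi^2_{2n}.
$$
If $p$ is stable, then
$\sqrt t\,(\theta_t^\star-\theta)\Longrightarrow{\cal N}(0,{\rm I}(\theta)^{-1})$
with convergence of all moments, where ${\rm I}(\theta)=\lim J_t/t$.
\end{corollary}
{\bf Proof.} We use the following theorem \cite{vZ00}. Let ${\cal M}$ be a
continuous vector local martingale and $C_t\to0$ non-random invertible matrices
such that $C_t\langle{\cal M}\rangle_tC_t^\top$ tends in probability to a
possibly random matrix $\Sigma$. Then
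$(C_t{\cal M}_t,\Sigma)\Longrightarrow(\Sigma^{1/2}\xi,\Sigma)$, where $\xi$ is
standard normal and independent of $\Sigma$.

Split $p=p_+p_-$ into its explosive and stable factors. By partial fractions,
$\psi$ is an invertible linear image of $(\eta^-,\eta^+)$, the vectors of Lemma
\ref{L1} for $d=p_-q$ and $d=p_+$. The process $\eta^-$ is ergodic, with a
nonsingular limit covariance $\Sigma_-$. The vector $e^{-A_+t}\eta_t^+$
converges in $L^2$ to a nondegenerate Gaussian vector $\zeta$. Take
${\cal M}=\int(\eta^-,\eta^+)\,\dd\bar W$ and
$C_t={\rm diag}(t^{-1/2}\Id,e^{-A_+t})$. The off-diagonal block of
$C_t\langle{\cal M}\rangle_tC_t^\top$ has expected norm $O(t^{-1/2})$, so
$$
\Sigma={\rm diag}\Big(\Sigma_-,\int_0^\infty e^{-A_+x}\zeta\zeta^\top
e^{-A_+^\top x}\dd x\Big).
$$
This matrix is a.s.\ nonsingular, because almost every vector is cyclic for a
companion matrix. Thus
$\Delta_t^\top J_t^{-1}\Delta_t\Longrightarrow\chi^2_{2n}$, and for stable $p$
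also $\Delta_t/\sqrt t\Longrightarrow{\cal N}(0,{\rm I}(\theta))$. Theorem
\ref{T1} gives both limits.

For stable $p$, w.h.p.\ $\sqrt t\,|\theta_t^\star-\theta|\le
C(1+|\Delta_t|/\sqrt t)$, and the right side has bounded moments by the
Burkholder inequality. On the exceptional event we use $|\theta^\star_t|\le t$.
This gives uniform integrability of every power. \qed

\section{One-step MLE-process. Case $\theta=\theta(\vartheta)$}

Suppose now that some coefficients are known. Let $\vartheta$ range over an open
set $\Xi\subset\RR^d$, and let $\theta(\cdot):\Xi\to\Theta$ be a $C^2$ map whose
component $p$ is affine in $\vartheta$. Suppose that
$\Psi(\theta(\vartheta))=\vartheta$ for a map $\Psi$ which is $C^1$ near
$\theta(\Xi)$. For $n=1$ this covers all the cases of \cite{Kut19}, now with any
real $f$: $\vartheta=f$, $b$, $a$, $(f,b)$ and $(f,a)$, an unknown $a$ or $b$
being taken positive.

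Put $\bar\vartheta_t=\Psi(\theta^\star_t)$, let $D=\dot\theta(\bar\vartheta_t)$
be the Jacobian matrix, and define
\begin{equation}\label{sub}
\JJ_t^\star=D^\top J_t^\star D,\qquad
\vartheta_t^\star=\bar\vartheta_t+(\JJ_t^\star)^{-1}D^\top J_t^\star
\big(\theta_t^\star-\theta(\bar\vartheta_t)\big).
\end{equation}
If this is undefined or $|\vartheta_t^\star|>t$, we take $\vartheta^\star_t=0$,
$\JJ^\star_t=\Id$. With $D_0=\dot\theta(\vartheta)$, the score for $\vartheta$
is $D_0^\top\Delta_t$ and the observed information is $\JJ_t=D_0^\top J_tD_0$.

\begin{theorem}\label{T2}
Theorem \ref{T1} holds, uniformly on compacts of $\Xi$, with
$\theta,\theta^\star_t,\Delta_t,J_t,J_t^\star$ replaced by
$\vartheta,\vartheta_t^\star,D_0^\top\Delta_t,\JJ_t,\JJ_t^\star$.
\end{theorem}
{\bf Proof.} Let $t\in[T,T+1]$. The matrix $D_0$ has a left inverse, so w.h.p.\
$\JJ_t\ge cT\,\Id$. Also $|\bar\vartheta_t-\vartheta|\lesssim T^{-1/2}$. Put
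$\rho=\theta(\vartheta)-\theta(\bar\vartheta_t)-D(\vartheta-\bar\vartheta_t)$.
Then $|\rho|\lesssim T^{-1}$ and $\|D-D_0\|\lesssim T^{-1/2}$. Since $p$ is
affine in $\vartheta$, the vector $\rho$ and the columns of $D-D_0$ have the
form $(0,v)$. So \eqref{sup} gives
$$
|\rho|_t+\|O-O_0\|\lesssim T^{-1/2},\qquad\text{where}\quad
O=J_t^{1/2}D\JJ_t^{-1/2},\quad O_0=J_t^{1/2}D_0\JJ_t^{-1/2}.
$$
With $E=J_t^{-1/2}J_t^\star J_t^{-1/2}$, the definition \eqref{sub} reads
\begin{align*}
\JJ_t^{-1/2}\JJ_t^\star\JJ_t^{-1/2}&=O^\top EO,\\
\JJ_t^{1/2}(\vartheta_t^\star-\vartheta)
&=(O^\top EO)^{-1}O^\top E\,J_t^{1/2}(\theta_t^\star-\theta+\rho).
\end{align*}
It remains to use Theorem \ref{T1}, Lemma \ref{L2}(i), $O_0^\top O_0=\Id$ and
$O_0^\top J_t^{-1/2}\Delta_t=\JJ_t^{-1/2}D_0^\top\Delta_t$. \qed

\section{One-step MLE-process. Case $\vartheta=f$}

Let $n=1$, let $a,b\neq0$ be known, and let $\vartheta=f\in\RR$. Then
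$D_0=(1,\dot r)^\top$ with $\dot r=f/r$, and
\begin{equation}\label{Z}
D_0^\top\psi=\dot rZ^r-Z^f,\qquad Z^x_s=\int_0^se^{-x(s-y)}\,\dd\bar W_y .
\end{equation}

\begin{corollary}\label{C2}
The estimator \eqref{sub} has the following limits as $t\to\infty$.

{\rm(a)} If $f>0$, then, with convergence of all moments,
$$
\sqrt t\,(\vartheta_t^\star-f)\Longrightarrow{\cal N}(0,{\rm I}(f)^{-1}),\qquad
{\rm I}(f)=\frac1{2f}-\frac{2\dot r}{r+f}+\frac{\dot r^2}{2r}.
$$
{\rm(b)} If $f=x/t$ with fixed $x\in\RR$, then
$t\,(\vartheta^\star_t-f)\Longrightarrow
-\int_0^1Z_s^x\,\dd\bar W_s\big/\int_0^1(Z_s^x)^2\dd s$.

{\rm(c)} If $f<0$, then $e^{|f|t}(\vartheta_t^\star-f)/(2|f|)$ converges in law
to the standard Cauchy distribution.
\end{corollary}
{\bf Proof.} By Theorem \ref{T2} it suffices to study $D_0^\top\Delta_t/\JJ_t$.
In (a), \eqref{Z} gives $\JJ_t/t\to{\rm I}(f)$, and we argue as in Corollary
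\ref{C1}. In (b) and (c) the term $\dot rZ^r$ is negligible, because
$\Ex\|Z^r\|_t^2\le Ct$. Then (b) follows by Brownian scaling, Theorem \ref{T2}
being uniform near $f=0$. In (c), $e^{-2|f|t}\JJ_t\to\xi_1^2/(4f^2)$ in
probability, with $\xi_1$ standard normal. By the theorem of \cite{vZ00} quoted
above, $e^{|f|t}D_0^\top\Delta_t/\JJ_t\Longrightarrow2|f|\,\xi_2/|\xi_1|$ with
an independent standard normal $\xi_2$. \qed

Part (a) with $t=\tau T$ is the conclusion of \cite[Theorem 1]{Kut19}. The
different limits become one if time is measured by the estimated information.
Define the stopping time
$$
\tau_H=\inf\big\{t\ge\sqrt{\ln H}:\ \JJ_t^\star\ge H\big\}.
$$

\begin{theorem}\label{T3}
As $H\to\infty$, uniformly in $f$ on every bounded subset of $\RR$,
$$
\sqrt H\,(\vartheta^\star_{\tau_H}-f)\Longrightarrow\xi\sim{\cal N}(0,1).
$$
Let $w$ be bounded, continuous, even and nondecreasing on $\RR_+$. For every
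$f_0\in\RR$ and all estimators $\tilde f_H$ based on $(X_s,\ s\le\tau_H)$,
$$
\lim_{\nu\to0}\liminf_{H\to\infty}\sup_{|f-f_0|\le\nu}
\Ex_f\,w\big(\sqrt H(\tilde f_H-f)\big)\ge\Ex\,w(\xi),
$$
and $\vartheta^\star_{\tau_H}$ attains equality.
\end{theorem}
{\bf Proof.} By Theorem \ref{T2} and Lemma \ref{L2}, $\JJ^\star_t\to\infty$
a.s., so $\tau=\tau_H$ is a.s.\ finite for every $f$. Put $T=\sqrt{\ln H}$. Then
$\Ex\JJ_T\le Ce^{CT}=o(H)$. So, with probability tending to $1$ uniformly in
$f$, we have $\JJ_T\le H/2$, and for all $t\ge T$ we have $\JJ_t\ge ct$ and the
bounds of Theorem \ref{T2} and \eqref{laq}. Since $\JJ_t$ is continuous, on this
event $\JJ_\tau/H=1+o(1)$ and $T\le\tau\le CH$.

By the Dambis--Dubins--Schwarz theorem $D_0^\top\Delta_t=\tilde W(\JJ_t)$ for a
Wiener process $\tilde W$. The variable $\xi_H=\tilde W(H)/\sqrt H$ is standard
normal, and uniformly in $f$
$$
\sqrt H\,(\vartheta_\tau^\star-f)=\sqrt H\,\tilde W(\JJ_\tau)/\JJ_\tau+o_P(1)
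=\xi_H+o_P(1).
$$
This proves the first assertion and the attainment of the bound.

For fixed $x$ we have $\theta(f+x/\sqrt H)-\theta(f)=xD_0/\sqrt H+(0,O(H^{-1}))$.
By \eqref{sup}, the last term has $|\cdot|_\tau$-norm $O(\sqrt{\ln H/H})$. Also
$|J_\tau^{-1/2}\Delta_\tau|=O_P(\sqrt{\ln H})$. Hence \eqref{laq} gives
$$
\ell_\tau\big(\theta(f+x/\sqrt H)\big)-\ell_\tau\big(\theta(f)\big)
=x\xi_H-x^2/2+o_P(1).
$$
The left side is the log-likelihood ratio of the stopped observations. So the
stopped experiments are locally asymptotically normal with rate $\sqrt H$ and
unit information. The stated inequality is H\'ajek's bound for such families
\cite[Theorem II.12.1]{IH81}. \qed

\section{Discussion}

\begin{enumerate}
\item Up to a fixed linear map, $\Delta_t$ and $J_t$ are the score and the
information of a completely observed continuous-time autoregression with
polynomial $pq$. Theorem \ref{T1} thus reduces the study of $\theta_t^\star$ to
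least squares in that model, also when $p$ has multiple or purely imaginary
roots.

\item The only nonlinear problem to be solved is the minimization of
$\DD_{t_k}$. Its size is fixed, and it is solved about $\log_2t$ times up to
time $t$. Memory is counted here in real numbers. In the explosive case the
required numerical precision grows with $t$, as does the accuracy of the
estimator. We did not optimize $\kappa$.

\item We assumed that $n$ is known and that $X$ is scalar. The second assumption
is used in Lemma \ref{L1} and in Step 2 of Proposition \ref{P1}. For vector
observations an extra condition should be expected, because least squares can be
inconsistent when an explosive eigenvalue has several independent eigenvectors
\cite{PM13,SR18}.
\end{enumerate}

\end{document}
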